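# Copies of a Regular Graph in Graphical House Allocation: A Sharp Threshold for Strong Separability, and $\Pi_2^p$-Completeness Below It

Claude

*Autonomous unpublished manuscript*

## Abstract

In graphical house allocation, agents with a common valuation occupy the vertices of a graph, and each receives one house. The aim is to minimize the total envy along the edges. A disconnected graph is *strongly separable* if, whatever the house values, some optimal allocation gives every component a block of consecutive houses. Hosseini, Payan, Sengupta, Vaish and Viswanathan proved this property for several classes, including unions of equal cliques, and asked for a structural characterization of all graphs that have it.

We determine how far the degree can be lowered in their theorem on cliques, and we give a complexity barrier to the characterization. Let $G$ be a connected $d$-regular graph on $n$ vertices. If $d\ge n/2-1$, then every disjoint union of copies of $G$ is strongly separable. This bound is sharp for every $d\ge5$. In contrast, for each fixed $\varepsilon>0$, deciding whether two copies of $G$ form a strongly separable graph is $\Pi_2^p$-complete, even when $d\ge n/2-n^{\varepsilon}$. The same holds for the weaker property of separability. Unless the polynomial hierarchy collapses, neither property has a characterization in NP, in coNP, or even in $\Sigma_2^p$. We also prove strong separability for copies of any connected vertex-transitive or edge-transitive graph.

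## 1 Introduction

Suppose that houses of known value are to be distributed over a social network, and that agents compare themselves only with their neighbors. If the network consists of several disconnected communities, it is tempting to sort the houses and give each community one block of the list. For evenly spaced values, this loses nothing [Seidvasser, 1970]. Hosseini et al. [2023] discovered that uneven spacing can force the communities to interleave.

They called a graph *strongly separable* if blocks suffice for all values, and they introduced a weaker notion, *separability*, which lets one component nest inside another. Their algorithms for disconnected graphs rest on these properties. They proved strong separability for unions of paths, of cycles, of stars, and of equal cliques. They closed by asking for further natural classes, and ultimately for a complete graph-theoretic characterization.

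We address both questions for networks whose components are copies of one graph. The result for cliques extends to all regular graphs whose degree is at least about half their order. Slightly below that degree, recognizing strong separability is as hard as it is for arbitrary graphs, and is complete for the second level of the polynomial hierarchy.

### 1.1 Overview and Our Contributions

Write $rG$ for the disjoint union of $r\ge2$ copies of a connected graph $G$ on $n$ vertices.

In Section 2, we recall the model and express envy in terms of cuts.

In Section 3, we show that $rG$ is strongly separable exactly when $G$ has a property that we call *foldability*, which does not depend on $r$. We prove it for vertex-transitive and edge-transitive graphs (Theorem 3.3), and for $d$-regular graphs with $n\le2d+2$ (Theorem 3.5). For every $d\ge5$, there is a counterexample at the next order at which a $d$-regular graph exists (Proposition 3.6).

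In Section 4, we prove our main result (Theorem 4.1). For each fixed $\varepsilon>0$, it is $\Pi_2^p$-complete to decide whether $2G$ is strongly separable, or whether it is separable, even for $d$-regular $G$ with $d\ge n/2-n^\varepsilon$. Unless the polynomial hierarchy collapses, this rules out characterizations by efficiently checkable decompositions or obstructions.

Section 5 lists open questions. Every proof that is sketched in the main text is given in full in the appendices.

### 1.2 Related Work

The closest work is that of Hosseini et al. [2023], who also construct separable graphs that are not strongly separable, as well as inseparable forests. The journal version [Hosseini et al., 2024a] uses the name *splittability* and also treats certain unions of complete bipartite graphs. Hosseini et al. [2024b] study approximation on connected graphs, and Inamdar et al. [2026] study non-identical valuations. The hardness results in these papers concern optimal allocations for given values. Separability quantifies over all values, and we know of no earlier lower bound for recognizing it.

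Our threshold resembles the one for Hamiltonicity, which is guaranteed by minimum degree $n/2$ [Dirac, 1952] and is NP-complete at minimum degree $(1/2-\varepsilon)n$ [Dahlhaus et al., 1993]. Edge-isoperimetric problems for Cartesian powers, rather than disjoint copies, are studied by Ahlswede and Cai [1997] and, for dense regular graphs, by Bezrukov and Elsässer [2003].

Several of our tools are standard. Replacing two sets by their union and intersection is the usual uncrossing step, and Hosseini et al. [2023] use a related exchange between paired vertices for equal cliques. Our clause gadget comes from Karp's [1972] reduction to Clique. To turn weights into simple graphs, we use a familiar algebraic construction (compare Wenger [1991] and Alon et al. [1992]) together with the mixing argument of Alon and Chung [1988].

## 2 Preliminaries

All graphs are finite and simple. An instance consists of a graph $H$ on $N$ vertices, called agents, and house values $0\le v_1<\dots<v_N$. As in Hosseini et al. [2023], the values are taken to be distinct. An *allocation* is a bijection $\pi$ from agents to values. It is *optimal* if it minimizes
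$$\mathsf{Envy}(\pi,H)=\sum_{uw\in E(H)}|\pi(u)-\pi(w)|.$$

An allocation is *contiguous* if every component receives consecutive values. It is *crossing* if some four agents, listed by increasing value, alternate between two components.

**Definition 2.1** (Hosseini et al., 2023). A disconnected graph is

1. *strongly separable* if, for all values, some optimal allocation is contiguous;
2. *separable* if its components can be numbered $H_1,H_2,\dots$ so that, for all values, there is an optimal allocation in which, for all $i<j$, the values of $H_i$ are consecutive among those of $H_i\cup H_j$;
3. *inseparable* if, for some values, every optimal allocation is crossing.

A strongly separable graph is separable, and a separable graph is not inseparable. For connected $G$, the graph $2G$ is separable exactly when it is not inseparable. Indeed, in a non-crossing allocation one copy receives consecutive values, and by symmetry we may take it to be the first.

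The class $\Pi_2^p$ consists of the problems expressible as "for all $y$ there is a $z$ such that a polynomial-time test accepts," with $y,z$ of polynomial length. Its complement class is $\Sigma_2^p$. Deciding a formula $\forall\alpha\,\exists\alpha^*\,\varphi(\alpha,\alpha^*)$, with $\varphi$ in 3-CNF, is $\Pi_2^p$-complete [Stockmeyer, 1976; Wrathall, 1976].

### 2.1 Connection to Cuts

For a vertex set $S$, let $e(S)$ count the edges inside $S$, let $\bar e(S)=\binom{|S|}2-e(S)$, and let $\delta(S)$ count the edges leaving $S$. Checking one edge at a time gives
$$e(S\cup T)+e(S\cap T)\ge e(S)+e(T),\qquad \delta(S\cup T)+\delta(S\cap T)\le\delta(S)+\delta(T).\tag{1}$$
In a $d$-regular graph,
$$\delta(S)=d|S|-2e(S).\tag{2}$$

A *chain* is a finite sequence of sets, each contained in the next, with repetitions allowed. We identify an ordering of the vertices with its chain of prefixes. Every chain consists of prefixes of some ordering.

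An allocation orders the agents by value. If its prefixes are $S_t$ and the *gaps* are $g_t=v_{t+1}-v_t$, then
$$\mathsf{Envy}(\pi,H)=\sum_{t=1}^{N-1}g_t\,\delta(S_t).\tag{3}$$
This identity is also used by Hosseini et al. [2024b].

When we construct values for which all optimal allocations have some property, we may use zero gaps. Adding a sufficiently small positive number to every gap creates no new optimal allocation.

## 3 Graphs with Identical Components

### 3.1 A Structural Characterization

The prefixes of an allocation on $2G$ form one chain in each copy. To make the allocation contiguous, we would like to merge the two chains into one copy without enlarging the cuts.

**Definition 3.1 (Folding).** A graph $G$ on $n$ vertices is *foldable* if the following holds. For any two chains $(S_t),(T_t)$ in $G$ with $|S_t|+|T_t|\le n$ for all $t$, there is a random chain $(U_t)$ in $G$ such that, for all $t$,
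$$|U_t|=|S_t|+|T_t|\qquad\text{and}\qquad\mathbb E\,\delta(U_t)\le\delta(S_t)+\delta(T_t).$$

Two such chains extend to an ordering of $2G$, so it suffices to treat chains with $|S_t|+|T_t|=t$ for $0\le t\le n$. For regular graphs, (2) turns the required inequality into $\mathbb E\,e(U_t)\ge e(S_t)+e(T_t)$.

**Theorem 3.2.** *Let $G$ be connected and let $r\ge2$. Then $rG$ is strongly separable if and only if $G$ is foldable.*

*Proof Sketch.* For two copies, fold the lower half of the allocation into one copy and the upper half into the other. For more copies, work with one pair at a time. Conversely, if some chains cannot be folded, a separating hyperplane supplies gaps for which they beat every contiguous allocation. See Appendix A. ∎

Both of our positive results use the same operation. Let $(W_t),(I_t)$ be chains with $|W_t|+|I_t|\le n$, and fix a list of all the vertices. To *pad* $W_t$, add the first $|I_t|$ listed vertices that lie outside $W_t$. The padded sets form a chain, because a vertex added to $W_t$ either belongs to $W_{t+1}$ or is still among the first $|I_t|\le|I_{t+1}|$ vertices outside it.

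### 3.2 Disjoint Unions of Transitive Graphs

**Theorem 3.3.** *If $G$ is connected and either vertex-transitive or edge-transitive, then $rG$ is strongly separable for every $r\ge2$.*

*Proof.* Under either hypothesis, every vertex orbit of the automorphism group meets every edge.

Let $(S_t),(T_t)$ be as in Definition 3.1. Consider all pairs of chains $(W_t),(I_t)$ such that, for all $t$,
$$|W_t|+|I_t|=|S_t|+|T_t|,\qquad\delta(W_t)+\delta(I_t)\le\delta(S_t)+\delta(T_t).$$
Choose a pair minimizing $\sum_t|I_t|$. For any automorphism $\sigma$, the chains $(W_t\cup\sigma I_t)$ and $(W_t\cap\sigma I_t)$ form another such pair, by (1). Minimality gives $\sigma I_t\subseteq W_t$ for all $\sigma$ and $t$.

Now pad $W_t$ to obtain $U_t$. If $I_t$ is empty, then $U_t=W_t$. Otherwise $W_t$ contains an orbit and therefore meets every edge, so adding vertices cannot increase its cut. In both cases $\delta(U_t)\le\delta(W_t)$. Thus $G$ is foldable, and Theorem 3.2 applies. ∎

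This covers equal cliques and identical complete bipartite graphs. It also covers hypercubes, toroidal grids, and all other connected Cayley graphs.

### 3.3 Disjoint Unions of Dense Regular Graphs

Density can take the place of symmetry. The *random fold* of $(S_t)$ and $(T_t)$ sets $W_t=S_t\cup T_t$ and $I_t=S_t\cap T_t$, and pads $W_t$ using one uniformly random list. Its output $U_t$ has size $|S_t|+|T_t|$ and contains $S_t\cup T_t$.

**Lemma 3.4.** *Let $G$ be $d$-regular on $n$ vertices, and let $(U_t)$ be the random fold of two chains as in Definition 3.1.*

*(a) If $n\le2d+2$, then $\mathbb E\,e(U_t)\ge e(S_t)+e(T_t)$.*

*(b) If $n-1-d\le n/6$, then $\mathbb E\,e(U_t)\ge e(S_t)+e(T_t)+\frac12|S_t\cap T_t|^2$.*

*Proof Sketch.* By (1), only the edges inside $I_t$ need to be recovered. The random vertices may span fewer edges than $I_t$ does, but their edges to $W_t$ make up the difference. See Appendix A. ∎

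Part (b) is needed in Section 4. Part (a) and Theorem 3.2 give the following.

**Theorem 3.5.** *If $G$ is a connected $d$-regular graph on $n\le2d+2$ vertices, then $rG$ is strongly separable for every $r\ge2$.*

The bound on $n$ cannot be raised. A graph that is regular of odd degree has even order, so the next possible order is $2d+3$ for even $d$ and $2d+4$ for odd $d$.

**Proposition 3.6.** *Let $d\ge5$. Put $n=2d+3$ if $d$ is even, and $n=2d+4$ if $d$ is odd. There is a connected $d$-regular graph $G$ on $n$ vertices such that $rG$ is not strongly separable for any $r\ge2$.*

*Proof.* Take $K_{d+1}$ and a disjoint $d$-regular graph on $n-d-1$ vertices. For the latter, use the complement of a perfect matching when $d$ is even, and the complement of a cycle when $d$ is odd. Delete one edge from each graph, and join their endpoints by two disjoint edges running between the graphs. The result $G$ is connected and $d$-regular.

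Let $S=T$ be the vertex set of the original clique. Then $\delta(S)+\delta(T)=4$. A set of size $|S|+|T|=2d+2$ omits one or two vertices, so its cut is at least $d\ge5$. Hence $G$ is not foldable, and Theorem 3.2 applies. ∎

## 4 Hardness and Lower Bounds

We now lower the degree slightly further.

**Theorem 4.1.** *Fix $\varepsilon>0$. Given a formula $\forall\alpha\,\exists\alpha^*\,\varphi$ with $\varphi$ in 3-CNF, one can construct in polynomial time a connected $d$-regular graph $G$ on $n$ vertices, with $d\ge n/2-n^\varepsilon$, such that:*

- *if the formula is true, then $2G$ is strongly separable;*
- *if the formula is false, then $2G$ is inseparable.*

*Deciding strong separability is $\Pi_2^p$-complete, both on all disconnected graphs and on graphs $2G$ of this kind. On the latter class, deciding separability is also $\Pi_2^p$-complete.*

By Theorem 3.2, the hardness of strong separability holds for $rG$ for every fixed $r\ge2$. A $\Pi_2^p$-hard problem lies in $\Sigma_2^p$ only if the two classes coincide, so we obtain the following.

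**Corollary 4.2.** *Unless the polynomial hierarchy collapses to its second level, neither the strongly separable graphs nor the separable graphs can be recognized in $\Sigma_2^p$.*

Under this assumption, neither class is characterized by the existence of an efficiently checkable structure of polynomial size, or by the absence of one. Since $\mathrm P^{\mathrm{NP}}\subseteq\Sigma_2^p$, a polynomial-time test would fail even if it were given the treewidth, the cutwidth, and the minimum cut for every set size.

The main difficulty is the first item of Theorem 4.1, which requires exact optimality for all values at once. We first reduce it to an approximate comparison between two graphs.

### 4.1 Bridged Graphs

Let $X$ and $Y$ be graphs on $h$ vertices each, whose complements are $D$-regular. Let $\eta\ge1$ be an integer with $D+\eta\le h/6$. We call such a triple $(X,Y,\eta)$ *admissible*.

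A *bridged graph* $G$ for this triple is obtained by joining disjoint copies of $X$ and $Y$ with an $\eta$-regular bipartite graph, for instance a circulant one. We call the added edges *links*. The graph $G$ is connected, has $2h$ vertices, and is regular of degree $h-1-D+\eta$.

**Definition 4.3.** Let $(X,Y,\eta)$ be admissible.

We say that $Y$ *simulates* $X$ if, for every ordering $(S_j)$ of $X$, there is a random ordering $(S'_j)$ of $Y$ with
$$\mathbb E\,\bar e(S'_j)\le\bar e(S_j)+\eta j\qquad\text{for all }j.$$
Simulation of $Y$ by $X$ is defined symmetrically.

For a nonempty set $J\subseteq\{1,\dots,h\}$, the *score* of an ordering $(S_j)$ is $\sum_{j\in J}\bar e(S_j)$. Put $K=\sum_{j\in J}j$. We say that $X$ *outperforms* $Y$ if there are a set $J$ with $2|J|D\le\max J\le h/3$ and a number $\beta$ such that:

1. every ordering of $X$ has score at least $\beta-\eta K$;
2. some ordering of $X$ and its reverse both have score at most $\beta+\eta K$;
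3. every ordering of $Y$ has score greater than $\beta+7\eta K$.

In the next two lemmas, $G$ is any bridged graph for an admissible triple $(X,Y,\eta)$.

**Lemma 4.4.** *If $X$ and $Y$ simulate each other, then $G$ is foldable.*

*Proof Sketch.* Fold separately in $X$ and $Y$ until one of them, say $X$, is full. The surplus in Lemma 3.4(b) pays for any lost links. After that, move the overflow from $X$ into $Y$ by simulation. Each moved vertex gains $\eta$ links to $X$, which pays for the simulation error. See Appendix B.1. ∎

**Lemma 4.5.** *If $X$ outperforms $Y$, then $2G$ is inseparable.*

*Proof Sketch.* One very large gap forces the lowest $h$ houses onto a single copy of $X$ or $Y$. Further gaps reward the use of $X$ in three places: at the bottom, just after the large gap, and at the top. One copy of $X$ serves the first place, so the other must serve both remaining places. Some agent of the first component lies between those two. See Appendix B.2. ∎

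### 4.2 The Reduction

**Proposition 4.6.** *Fix an integer $s\ge3$. Given a formula $\forall\alpha\,\exists\alpha^*\,\varphi$ with $\varphi$ in 3-CNF, one can construct in polynomial time an admissible triple $(X,Y,\eta)$ with $D\le h^{3/s}$ and the following properties. If the formula is true, then $X$ and $Y$ simulate each other. If it is false, then $X$ outperforms $Y$.*

*Proof Sketch.* An assignment $\alpha$ is encoded by the prefix lengths at which an ordering is especially cheap. A gadget $A$ realizes the pattern of every $\alpha$. A gadget $B$ realizes it only if $\varphi(\alpha,\cdot)$ is satisfiable. Both graphs contain many copies of $B$, but only $X$ has usable copies of $A$. We describe the gadgets by quadratic forms, equalize the row sums, and realize the coefficients by Cayley graphs. The slack $\eta j$ absorbs all errors. See Appendix B.3. ∎

*Proof of Theorem 4.1.* Choose an integer $s\ge\max\{3,3/\varepsilon\}$, apply Proposition 4.6, and form a bridged graph $G$. It has $n=2h$ vertices and degree at least $h-D\ge n/2-n^\varepsilon$. If the formula is true, then $2G$ is strongly separable by Lemma 4.4 and Theorem 3.2. If it is false, then $2G$ is inseparable by Lemma 4.5. This proves all the hardness statements.

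For membership, write $z_\pi$ for the vector of prefix cuts of an allocation $\pi$. By (3) and scaling, a graph on $N$ vertices fails to be strongly separable exactly when, for some $\pi$, the following system in $g$ is feasible:
$$g_t\ge1\ \text{ for all }t,\qquad g\cdot(z_\sigma-z_\pi)\ge1\ \text{ for all contiguous }\sigma.$$
The system has $N-1$ variables and integer coefficients of absolute value at most $N^2$. Its feasible region contains no line. If nonempty, it therefore has a vertex, whose bit length is polynomial by Cramer's rule.

We can thus guess $\pi$ and $g$ and check all $\sigma$ universally, so failure of strong separability is in $\Sigma_2^p$. Replacing "contiguous" by "non-crossing" shows that inseparability is in $\Sigma_2^p$. On graphs $2G$, separability is the complement of inseparability. ∎

## 5 Conclusion and Discussions

For copies of a connected regular graph, degree $n/2-1$ guarantees strong separability. At degree $n/2-n^\varepsilon$, recognizing the property is already $\Pi_2^p$-complete. Unless the polynomial hierarchy collapses, an efficiently checkable characterization can exist only for restricted graph classes.

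Our hard instances are dense, and we have not determined the complexity of recognition for forests or for graphs of bounded degree. We also do not know whether hardness persists when $d\ge n/2-C$ for a constant $C$. Finally, Theorem 3.2 suggests asking which trees are foldable.

# Appendix

## A Proofs from Section 3

### A.1 Proof of Theorem 3.2

Suppose that $G$ is foldable, and first let $r=2$. Write the prefixes of an allocation as pairs $(S_t,T_t)$ of subsets of $V=V(G)$, for $0\le t\le2n$.

Folding the pairs with $t\le n$ gives a random ordering of $G$. Folding the pairs $(V\setminus S_{2n-j},\,V\setminus T_{2n-j})$ for $0\le j\le n$ gives a second one. List the first copy in the first ordering, followed by the second copy in the reverse of the second ordering.

A set and its complement have the same cut. Hence the expected cut at every position is at most the original cut. By (3), some outcome is a contiguous allocation with no more envy.

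For general $r$, let $R_i$ be the sum of the ranks of the houses given to copy $i$. Among optimal allocations, take one maximizing $\sum_iR_i^2$. Suppose that there are copies $i,j$ such that neither entirely precedes the other. By the case $r=2$, we can redistribute their $2n$ houses without increasing envy so that one copy receives the lower half. This preserves $R_i+R_j$ and strictly increases $|R_i-R_j|$, a contradiction. So the allocation is contiguous.

Conversely, suppose that $G$ is not foldable. Let
$$\mathcal P=\operatorname{conv}\bigl\{(\delta(U_t))_{t=1}^n:(U_t)\text{ is an ordering of }G\bigr\}+\mathbb R^n_{\ge0}.$$
Then some ordering of $2G$ has its vector $z$ of first $n$ cuts outside $\mathcal P$. Since $\mathcal P$ is closed and convex, there is a $g$ with $g\cdot z<g\cdot z'$ for all $z'\in\mathcal P$. Since $\mathcal P$ is closed upward, $g\ge0$.

Use $g$ for the first $n$ gaps of an instance on $rG$, and set the other gaps to zero. Some allocation has envy $g\cdot z$. Every contiguous allocation begins with a whole copy of $G$, and so has larger envy. Thus no optimal allocation is contiguous. ∎

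### A.2 Proof of Lemma 3.4

Fix $t$ and omit it from the notation. Put $w=|W|$, $k=|I|$ and $m=n-w$, so that $k\le\min\{w,m\}$. By (1), it suffices to bound
$$\Delta=\mathbb E\,e(U)-e(W)-e(I)$$
from below. If $k=0$, then $\Delta=0$, so assume $k\ge1$.

Let $\gamma=\delta(W)/m$ and $\lambda=\min\{w,m\}/m$. Let $\nu$ be the fraction of pairs outside $W$ that are non-edges, with $\nu=0$ if $m=1$. The graph induced outside $W$ has average degree $d-\gamma$, so
$$\nu(m-1)=m-1-d+\gamma.$$

The set $U\setminus W$ is a uniformly random $k$-subset of the vertices outside $W$. Therefore
$$\mathbb E\,e(U)=e(W)+k\gamma+(1-\nu)\binom k2.$$
We also have $e(I)\le\binom k2$ and $k-1\le\frac km(m-1)\le\lambda(m-1)$. Hence
$$\Delta\ge k\Bigl(\gamma-\tfrac12\lambda\nu(m-1)\Bigr).\tag{4}$$

**(a)** The hypothesis gives $m-1-d\le d+1-w$. Every vertex of $W$ has at least $\max\{0,d+1-w\}$ neighbors outside $W$. Since $\lambda\le1$ and $\lambda\le w/m$,
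$$\lambda\nu(m-1)\le\gamma+\frac wm\max\{0,d+1-w\}\le2\gamma.$$
By (4), $\Delta\ge0$.

**(b)** Put $D=n-1-d$. Each vertex has $D$ non-neighbors, so $\nu(m-1)\le D$ and $\delta(W)\ge wm-D\min\{w,m\}$. The latter says that $\gamma\ge w-D\lambda$. Also $\lambda=w/\max\{w,m\}\le2w/n$. By (4),
$$\Delta\ge k\bigl(w-\tfrac32D\lambda\bigr)\ge kw\Bigl(1-\frac{3D}n\Bigr)\ge\frac{kw}2\ge\frac{k^2}2.\qquad∎$$

## B Proofs from Section 4

We use $X$ and $Y$ also for their vertex sets, and write $\operatorname{link}(S)$ for the number of links inside $S$.

### B.1 Proof of Lemma 4.4

Take chains in $G$ with $|S_t|+|T_t|=t$ for $0\le t\le2h$. Superscripts $X$ and $Y$ on these sets denote intersections with the two sides. Put
$$x_t=|S^X_t|+|T^X_t|,\qquad y_t=|S^Y_t|+|T^Y_t|.$$
By symmetry, assume $x_{2h}\ge h\ge y_{2h}$, and choose $\tau$ with $x_\tau=h$. Lemma 3.4(b) applies to both $X$ and $Y$.

We construct a random ordering $(U_t)$ of $G$ with $\mathbb E\,e(U_t)\ge e(S_t)+e(T_t)$. Let $(U^Y_t)_{t\le2h}$ be the random fold of $(S^Y_t)$ and $(T^Y_t)$ in $Y$.

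**Case 1: $t\le\tau$.** Let $(U^X_t)_{t\le\tau}$ be the random fold of $(S^X_t)$ and $(T^X_t)$ in $X$, and set $U_t=U^X_t\cup U^Y_t$.

Suppose that $S_t\cap T_t$ has $k_X$ vertices in $X$ and $k_Y$ in $Y$. Since $U_t\supseteq S_t\cup T_t$, applying (1) to the links gives
$$\operatorname{link}(U_t)\ge\operatorname{link}(S_t)+\operatorname{link}(T_t)-k_Xk_Y.$$
By Lemma 3.4(b), the expected gain in edges within the two sides is at least $(k_X^2+k_Y^2)/2\ge k_Xk_Y$. This proves the required inequality.

**Case 2: $t\ge\tau$.** Read backward from $t=2h$ to $t=\tau$, the sets $X\setminus S_t$ and $X\setminus T_t$ form chains of total size $2h-x_t\le h$. Fold them in $X$, and let $Z_t$ be the complement in $X$ of the result.

Then $(Z_t)_{t\ge\tau}$ is a chain with $|Z_t|=x_t-h$. With cuts measured inside $X$, we have $\mathbb E\,\delta(Z_t)\le\delta(S^X_t)+\delta(T^X_t)$. By (2), applied in $X$, this is equivalent to
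$$e(X)+\mathbb E\,e(Z_t)\ge e(S^X_t)+e(T^X_t).\tag{5}$$

For each outcome, extend $(Z_t)$ to an ordering of $X$ and simulate it in $Y$. This gives a random chain $(Z'_t)$ in $Y$ with $|Z'_t|=x_t-h$ and
$$\mathbb E\,e(Z'_t)\ge\mathbb E\,e(Z_t)-\eta(x_t-h).\tag{6}$$

The chains $(U^Y_t)$ and $(Z'_t)$ have total size $t-h\le h$. Let $(L_t)_{t\ge\tau}$ be their random fold in $Y$, using a fresh random list. Then
$$\mathbb E\,e(L_t)\ge e(S^Y_t)+e(T^Y_t)+\mathbb E\,e(Z'_t).\tag{7}$$

Set $U_t=X\cup L_t$. Every vertex of $L_t$ has all its links inside $U_t$, so
$$\operatorname{link}(U_t)=\eta y_t+\eta(x_t-h)\ge\operatorname{link}(S_t)+\operatorname{link}(T_t)+\eta(x_t-h).\tag{8}$$
Adding (5)–(8) gives $\mathbb E\,e(U_t)\ge e(S_t)+e(T_t)$.

Finally, $U^X_\tau=X$, and $L_\tau=U^Y_\tau$ because $Z'_\tau$ is empty. The two cases therefore agree at $\tau$, and together they define a single chain. ∎

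### B.2 Proof of Lemma 4.5

The components of $2G$ are $X_1\cup Y_1$ and $X_2\cup Y_2$. Call $X_1,Y_1,X_2,Y_2$ the *parts*. We use the following observation twice.

> If a part $P$ contains the largest share of a set $S$, and $\mu=|S\setminus P|$, then at least $\mu|S|/2$ pairs of $S$ have their vertices in different parts.

Indeed, each vertex of $S$ has at least $\mu$ vertices of $S$ outside its own part.

First, the parts are exactly the sets of size $h$ with minimum cut. To see this, let $|S|=h$, let $P,\mu$ be as above, and suppose $\mu\ge1$. We have $\bar e(S\cap P)\ge\bar e(P)-\mu D$ and $\operatorname{link}(S)\le\mu\eta$. Hence
$$e(S)\le e(P)-\mu h/2+\mu D+\mu\eta<e(P).$$
All parts span equally many edges, so the assertion follows from (2).

**The values.** Take $J,K,\beta$ from Definition 4.3, and put $\ell=\max J$. For each $j\in J$, set
$$g_j=g_{h+j}=g_{4h-j}=1.$$
These positions are distinct and differ from $h$, since $\ell\le h/3$. Let $g_h$ exceed the largest possible total contribution of these gaps, and set all remaining gaps to zero. In every optimal allocation, the first $h$ agents then form a part.

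Consider any allocation whose first $h$ agents form a part $P_1$. Define three sequences of $\ell$ agents:

1. those in positions $1,\dots,\ell$;
2. those in positions $h+1,\dots,h+\ell$;
3. the last $\ell$ agents, read backward.

Let $S^i_j$ be the set of the first $j$ terms of sequence $i$. Let $\operatorname{miss}(S)$ count the pairs in $S$ that are not edges within a part, so that $e(S)=\binom{|S|}2-\operatorname{miss}(S)+\operatorname{link}(S)$.

The unit gaps charge for the cuts of $S^1_j$, $P_1\cup S^2_j$ and $S^3_j$. The first set contains no links, and each of the other two contains at most $\eta j$. By (2) and (3), the envy equals a constant plus $2\Phi$, where
$$\Phi=\sum_{i=1}^3\sum_{j\in J}\operatorname{miss}(S^i_j)-C,\qquad0\le C\le2\eta K.\tag{9}$$
Here $C$ is the total of these link counts.

**An upper bound.** Take the ordering in condition 2 of Definition 4.3. Place all of $X_1$ first, in this ordering. Place the first $\ell$ vertices of the same ordering of $X_2$ next, and its last $\ell$ vertices at the very end. Fill the other positions arbitrarily. This allocation has
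$$\Phi\le3\beta+3\eta K.\tag{10}$$

**The structure of an optimum.** Now take any optimal allocation. For $i=2,3$, let $P_i$ be a part containing the largest share of $S^i_\ell$. Note that $P_2,P_3\ne P_1$.

For each $i\in\{1,2,3\}$, we claim that $\sum_{j\in J}\operatorname{miss}(S^i_j)$ is at least the score of some ordering of $P_i$. Suppose that $\mu$ terms of sequence $i$ lie outside $P_i$. Replace them by distinct unused vertices of $P_i$, and extend the sequence to an ordering of $P_i$. Its score is at most
$$\sum_{j\in J}\bar e(S^i_j\cap P_i)+|J|\mu D\ \le\ \sum_{j\in J}\bar e(S^i_j\cap P_i)+\frac{\mu\ell}2\ \le\ \sum_{j\in J}\operatorname{miss}(S^i_j).$$
The last step applies the observation to $S^i_\ell$. This proves the claim.

If some $P_i$ were a copy of $Y$, then (9) and conditions 1 and 3 would give
$$\Phi>(\beta+7\eta K)+2(\beta-\eta K)-2\eta K=3\beta+3\eta K,$$
contradicting (10). After renaming the components, we therefore have $P_1=X_1$ and $P_2=P_3=X_2$.

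The part $Y_1$ has $h>2\ell$ vertices, and none of them is in the first $h$ positions. So one of them lies after the second sequence and before the third. We obtain agents of $X_1,X_2,Y_1,X_2$ in increasing order of value, and the allocation is crossing. ∎

### B.3 Proof of Proposition 4.6

Let the formula have $a\ge1$ universal variables and $a'\ge1$ clauses, each with three occurrences of literals. Put $m=3a+a'$ and $b=9a+3a'\ge12$.

#### Step 1: Two gadgets

A *gadget* is a set of nodes with prices $c_u$ and a symmetric compatibility relation. A *clique* is a set of nodes in which all pairs are compatible, including each node with itself. In the next two gadgets, every pair is compatible unless stated otherwise.

Both gadgets have two triples of nodes for the $i$-th universal variable:

- a *true triple*, with prices $5i,\ 5i+3,\ 5i+3$;
- a *false triple*, with prices $5i+1,\ 5i+1,\ 5i+4$.

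Every node of one triple is incompatible with every node of the other.

Gadget $A$ has $a'$ further nodes, each of price $5a+5$.

Gadget $B$ instead has one node of price $5a+5$ for each occurrence of a literal, and $3a$ *fillers* of price $5a+6$. Two distinct literal nodes are incompatible if they belong to the same clause or are complementary. A node for a universal literal is also incompatible with the triple that makes that literal false.

We have $|A|=m+3a\le|B|=b$, and all prices lie in $[1,b]$. The maximal cliques of $A$ are the sets $Q_\alpha$, consisting of the triples selected by an assignment $\alpha$ and the $a'$ further nodes. Each has size $m$.

For a clique $Q$ of either gadget, list its prices in nondecreasing order, followed by infinitely many terms $5a+6$. Let $f_Q(j)$ be the sum of the first $j$ terms, and interpolate linearly between integers. This function is nondecreasing and $b$-Lipschitz, with $f_Q(0)=0$. Write $f_\alpha=f_{Q_\alpha}$, and define
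$$J_\alpha=\{3i-2:\alpha_i\text{ is true}\}\cup\{3i-1:\alpha_i\text{ is false}\}\cup\{m\}.$$

**Claim B.1.** *Fix an assignment $\alpha$.*

*(a) Every clique $Q$ of $A$ or $B$ satisfies $f_Q(j)\ge f_\alpha(j)$ for all $j\in J_\alpha$.*

*(b) If $\varphi(\alpha,\cdot)$ is unsatisfiable and $Q$ is a clique of $B$, then $f_Q(j)\ge f_\alpha(j)+1$ for some $j\in J_\alpha$.*

*(c) If $\varphi(\alpha,\cdot)$ is satisfiable, then $B$ has a clique $Q$ with $|Q|=|A|$ and $f_Q=f_\alpha$.*

*Proof.* A clique $Q$ meets at most one triple of each variable and has at most $a'$ nodes of price $5a+5$. Choose an assignment $\alpha'$ that selects all the triples met by $Q$. The price list of $Q$ arises from that of $Q_{\alpha'}$ by deleting some terms smaller than $5a+6$. Thus $f_Q\ge f_{\alpha'}$, and the inequality is strict at $m$ if any term was deleted.

The two triples of a variable have equal total price. Hence $f_{\alpha'}(3i)$, for $0\le i\le a$, and $f_{\alpha'}(m)$ do not depend on $\alpha'$. At $3i-2$, choosing true is cheaper by one. At $3i-1$, choosing false is cheaper by one. So $f_{\alpha'}\ge f_\alpha$ on $J_\alpha$, with equality throughout only if $\alpha'=\alpha$. This proves (a).

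If a clique of $B$ attains equality throughout $J_\alpha$, it therefore contains all triples of $\alpha$ and one literal from each clause. These literals are consistent with each other and with $\alpha$, so $\varphi(\alpha,\cdot)$ is satisfiable. Since the prices are integers, (b) follows.

For (c), take the triples of $\alpha$, one true literal from each clause under a satisfying assignment, and all the fillers. ∎

#### Step 2: Two quadratic forms

Set
$$\theta=\frac1{40b^4},\qquad\Lambda=\frac{3b^4}{\theta^2},\qquad k=\frac{s\Lambda}\theta.$$
Both $\Lambda$ and $k$ are integers. Let the node set $\mathcal N$ consist of two *halves*, each containing one copy of $A$ and $k$ copies of $B$. Put $q=|\mathcal N|\ge2kb$.

We define two compatibility relations on $\mathcal N$, indexed by $Z\in\{X,Y\}$. For $X$, two nodes are compatible if they lie in the same gadget copy and are compatible there. For $Y$, the rule is the same, except that nodes in the copies of $A$ are compatible with nothing, not even themselves.

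Let $R^Z_{uw}=\Lambda-c_u-c_w$ for compatible pairs, and $R^Z_{uw}=0$ otherwise. The matrix $R^Z$ has entries in $[0,\Lambda]$ and is block diagonal, with one block for each gadget copy. For $x\in[0,1]^{\mathcal N}$, call $|x|=\sum_ux_u$ its *mass*, and define
$$F_Z(x)=\Lambda|x|^2-x^{\mathsf T}R^Zx.$$
As a sum over ordered pairs, $F_Z$ gives $x_ux_w$ the coefficient $c_u+c_w$ if the pair is compatible, and $\Lambda\ge c_u+c_w$ otherwise. Consequently $F_Z(x)\ge2|x|\sum_uc_ux_u$, with equality if the support of $x$ is a clique.

Among vectors of a given mass supported on a clique $Q$, the sum $\sum_uc_ux_u$ is minimized by filling the cheapest coordinates first. For that vector,
$$F_Z(x)=2|x|f_Q(|x|).\tag{11}$$
If an arbitrary $x$ has mass at most $\mu$ outside $Q$, the Lipschitz bound on $f_Q$ gives
$$F_Z(x)\ge2|x|\bigl(f_Q(|x|)-b\mu\bigr).\tag{12}$$

**Claim B.2.** *Suppose that the formula is true. Let $0=x^0\le x^1\le\cdots$ be a finite sequence of vectors in $[0,1]^{\mathcal N}$, supported on one copy of $A$. There is a clique $Q$ of $B$ with $|Q|=|A|$ such that, for all $t$,*
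$$F_X(x^t)\ge2|x^t|f_Q(|x^t|)-2b^2\theta|x^t|.$$

*Proof.* The sets $\{u:x^t_u>\theta\}$ form a chain starting at the empty set. Extend the last of them that is a clique to some $Q_\alpha$, and take $Q$ from Claim B.1(c).

If the set at time $t$ is a clique, then $x^t$ has mass at most $b\theta$ outside $Q_\alpha$, and (12) applies. Otherwise the set contains an incompatible pair. Then $F_X(x^t)\ge\Lambda\theta^2=3b^4$, whereas $2|x^t|f_Q(|x^t|)\le2b^3$. ∎

**Claim B.3.** *Suppose that $\varphi(\alpha,\cdot)$ is unsatisfiable. Put $\beta_0=\sum_{j\in J_\alpha}2jf_\alpha(j)$ and $K_0=\sum_{j\in J_\alpha}j$. For every coordinatewise nondecreasing sequence $(x^j)_{j\in J_\alpha}$ in $[0,1]^{\mathcal N}$ with $|x^j|=j$,*
$$\sum_jF_X(x^j)\ge\beta_0-4b^2\theta K_0,\qquad\sum_jF_Y(x^j)\ge\beta_0+2-4b^2\theta K_0.$$

*Proof.* Fix $Z$. Let $\sigma$ be the sum of $x^m_ux^m_w$ over ordered incompatible pairs. If $\sigma>\theta^2$, then $F_Z(x^m)>3b^4\ge\beta_0+2$, because $\beta_0\le2b^4$. The other terms are nonnegative, so we are done.

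Suppose that $\sigma\le\theta^2$. Then $Q=\{u:x^m_u>\theta\}$ is a clique. Averaging with weights $x^m_u/m$ yields a node whose incompatible nodes have total mass at most $\sigma/m\le\theta^2$. In particular, $x^m$ has mass at most $\theta^2$ outside that node's gadget copy. Inside that copy, it has mass at most $b\theta$ outside $Q$.

Every $x^j\le x^m$ therefore has mass at most $2b\theta$ outside $Q$. By (12),
$$F_Z(x^j)\ge2jf_Q(j)-4b^2\theta j.$$
Sum over $j$ and apply Claim B.1(a). When $Z=Y$, the clique lies in a copy of $B$, so Claim B.1(b) adds at least $2$. ∎

#### Step 3: Equal row sums

Let $\rho^Z_u\in[0,b\Lambda]$ be the row sums of $R^Z$, and let $\bar\rho^Z$ be their average. Define
$$\Omega^Z_{uw}=\Lambda-R^Z_{uw}+\frac{\rho^Z_u+\rho^Z_w-\bar\rho^Z}q.$$
This matrix is symmetric, and every row sums to $q\Lambda$. Since $b\Lambda/q\le\theta/2$, the last term has absolute value at most $\theta$. Since $\Lambda-R^Z_{uw}\in[2,\Lambda]$, the entries of $q^2\Omega^Z$ are integers in $[0,2\Lambda q^2]$.

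We can write
$$x^{\mathsf T}\Omega^Zx=F_Z(x)+|x|\,\xi_Z(x),\qquad\xi_Z(x)=\frac{2\sum_u\rho^Z_ux_u-\bar\rho^Z|x|}q.$$
The bound on the last term of $\Omega^Z_{uw}$ gives
$$|\xi_Z(x)|\le\theta|x|.\tag{13}$$

We also need an estimate for vectors of large mass. Suppose that $|x|=|y|$, and that $x,y$ agree outside a set of at most $4b$ nodes containing both copies of $A$. The row sums $\rho^X,\rho^Y$ agree outside the copies of $A$. So $\sum_u\rho^X_ux_u$ and $\sum_u\rho^Y_uy_u$ differ by at most $4b^2\Lambda$. Since $|x|\le q$, we also have $|\bar\rho^X-\bar\rho^Y|\,|x|\le2b^2\Lambda$. Hence
$$|\xi_X(x)-\xi_Y(y)|\le\frac{10b^2\Lambda}q\le5b\theta\le b^2\theta.\tag{14}$$

#### Step 4: The graphs

By Bertrand's postulate, there is a prime $p$ with $2\Lambda q^2\le p\le4\Lambda q^2$. Put
$$M=p^s,\qquad h=qM,\qquad\kappa=(p-1)q^2,\qquad\eta=\lceil3b^2\theta\kappa\rceil.$$
Since $\theta\kappa\ge1$, we have $\eta\le4b^2\theta\kappa$.

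For an integer $0\le z\le p$, let
$$\Gamma_z=\bigl\{\lambda(1,t,\dots,t^{s-1}):\lambda\in\mathbb F_p\setminus\{0\},\ t\in\{0,\dots,z-1\}\bigr\}\subseteq\mathbb F_p^s.$$
This set has $z(p-1)$ elements, is closed under negation, and does not contain zero.

The eigenvalues of the Cayley graph of $\Gamma_z$ are its character sums. A nontrivial character corresponds to a nonzero polynomial $\psi$ of degree less than $s$, and its eigenvalue is
$$\sum_{t<z}\sum_{\lambda\ne0}\exp\bigl(2\pi\mathrm i\,\lambda\psi(t)/p\bigr)=p\cdot|\{t<z:\psi(t)=0\}|-z.$$
This has absolute value at most $sp$. The adjacency matrix is therefore the constant matrix with entries $z(p-1)/M$, plus a matrix of operator norm at most $sp$.

The graph $Z\in\{X,Y\}$ has vertex set $\mathcal N\times\mathbb F_p^s$. We specify its **complement**: the vertices $(u,\zeta)$ and $(w,\zeta')$ are adjacent in the complement exactly when
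$$\zeta-\zeta'\in\Gamma_{q^2\Omega^Z_{uw}}.$$
Both complements are simple and regular of degree $D=\kappa q\Lambda$.

We have $\eta\le\kappa\le D\le qp^2/2$. It follows that $D+\eta\le qp^2\le h/6$ and $D\le p^3\le h^{3/s}$, so the triple is admissible. For fixed $s$, all parameters are polynomial in $b$, and the construction takes polynomial time.

Call $\{u\}\times\mathbb F_p^s$ the *block* of $u$. The *density vector* $x$ of a vertex set $S$ records the fraction of each block that lies in $S$. Thus $|S|=M|x|$. Applying the operator norm bound to every ordered pair of blocks, and then Cauchy–Schwarz, gives
$$\bigl|2\bar e(S)-\kappa M\,x^{\mathsf T}\Omega^Zx\bigr|\le sp\Bigl(\sum_u\sqrt{Mx_u}\Bigr)^2\le spq|S|.$$
Since $spq/\kappa\le2s/q\le\theta$, we conclude that, in the graph $Z$,
$$\Bigl|\bar e(S)-\frac{\kappa M}2\bigl(F_Z(x)+|x|\xi_Z(x)\bigr)\Bigr|\le\frac{\kappa\theta}2|S|.\tag{15}$$

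#### Step 5: A true formula gives mutual simulation

To simulate an ordering of $Y$ in $X$, use the same ordering. We have $F_X\le F_Y$, since $R^X\ge R^Y$ entrywise. By (14) and (15), a prefix of size $j$ gains at most $\frac\kappa2(b^2+2)\theta j\le\eta j$ non-edges.

Now take an ordering of $X$. In each half, do the following.

1. Restrict the density vectors of the prefixes to that half's copy of $A$, and take the clique $Q$ given by Claim B.2.
2. Choose one of the half's $k$ copies of $B$ uniformly at random, and regard $Q$ as lying in that copy.
3. List $Q\times\mathbb F_p^s$ block by block, cheapest node first. Map the $i$-th vertex of $A\times\mathbb F_p^s$ in the given ordering to the $i$-th vertex of this list.
4. Map $Q\times\mathbb F_p^s$ onto $A\times\mathbb F_p^s$ by any bijection.

Fix all other vertices. This bijection turns the given ordering into a random ordering of $Y$.

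Let $S$ be a prefix of the given ordering and $S'$ its image, with density vectors $x$ and $y$. Subscripts denote restriction to a set of nodes. In each half, $y_Q$ fills $Q$ cheapest first and has mass $|x_A|$. By (11) and Claim B.2,
$$y_Q^{\mathsf T}R^Yy_Q\ge x_A^{\mathsf T}R^Xx_A-2b^2\theta|x_A|.$$
Because $R^Y$ is nonnegative, the chosen copy of $B$ contributes at least this amount to $y^{\mathsf T}R^Yy$.

The contribution of the chosen copy to $x^{\mathsf T}R^Xx$ may be lost. It is at most $\Lambda|x_B|^2\le\Lambda b|x_B|$. The expectation of this loss, summed over both halves, is at most $\Lambda b|x|/k\le b\theta|x|$. All other copies of $B$ contribute equally to the two forms. Since $|y|=|x|$, we obtain
$$\mathbb E\,F_Y(y)\le F_X(x)+3b^2\theta|x|.$$

The vectors $x,y$ agree outside the two copies of $A$ and the two chosen copies of $B$, so (14) applies. Together with (15), it gives
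$$\mathbb E\,\bar e(S')-\bar e(S)\le\frac\kappa2\,(3b^2+b^2+2)\,\theta|S|\le\eta|S|.$$
Thus $Y$ simulates $X$.

#### Step 6: A false formula makes $X$ outperform $Y$

Choose $\alpha$ such that $\varphi(\alpha,\cdot)$ is unsatisfiable. With $\beta_0$ and $K_0$ as in Claim B.3, put
$$J=\{jM:j\in J_\alpha\},\qquad\beta=\frac{\kappa M\beta_0}2.$$
Then $K=MK_0\le Mb^2$. The size condition on $J$ holds because
$$2|J|D\le bqp^2\le p^3\le mM=\max J\le h/3.$$

For a set $S$ of size at most $bM$, with density vector $x$, the estimates (13) and (15) give
$$\Bigl|\bar e(S)-\frac{\kappa M}2F_Z(x)\Bigr|\le b\theta\kappa|S|.\tag{16}$$
We now check the three conditions of Definition 4.3.

*Condition 1.* By Claim B.3 and (16), every ordering of $X$ has score at least $\beta-(2b^2+b)\theta\kappa K\ge\beta-\eta K$.

*Condition 2.* Begin an ordering of $X$ with the blocks of $Q_\alpha$ in the first copy of $A$, cheapest first. End it with the blocks of $Q_\alpha$ in the second copy, cheapest last. By (11) and (16), this ordering and its reverse both have score at most $\beta+b\theta\kappa K\le\beta+\eta K$.

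*Condition 3.* By Claim B.3 and (16), every ordering of $Y$ has score at least $\beta+\kappa M-\eta K$. This exceeds $\beta+7\eta K$, since
$$8\eta K\le32b^4\theta\,\kappa M<\kappa M.$$

Hence $X$ outperforms $Y$, which completes the proof of Proposition 4.6. ∎
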